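# The Dimension of the Order of Pattern Structure Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projections simplify the descriptions of a pattern structure. Buzmakov, Kuznetsov and Napoli showed that their o-projections form a semilattice, and related it to a simplicity order on formal contexts. We ask how many numerical measures are needed to describe these orders, i.e., we study their order dimension. Let $N=\binom{n}{\lfloor n/2\rfloor}$. For $n\ge2$ binary attributes, the dimension of the order of projections lies between $(2-8/n)N$ and $(2+O(n^{-1/2}))N$. The same bounds hold for the simplicity order on contexts with $n$ objects, i.e., for the lattice of all closure systems on $n$ points. More generally, for every fixed finite meet-semilattice $E$ with at least two elements, the dimension of the order of projections of $E^n$ is asymptotically twice the width of $E^n$.

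## 1 Introduction

Pattern structures [8] extend formal concept analysis [9] to objects whose descriptions form a semilattice. A projection discards some of the descriptions, so an analyst who has several projections at hand needs to compare them. Buzmakov, Kuznetsov and Napoli [4] ordered their o-projections by the sets of retained descriptions and proved that this order is a semilattice. They also noticed that the obvious measure of complexity disagrees with it: an o-projection can increase the number of attributes of the minimal representation context. For this reason they described the effect of an o-projection by a *simplicity order* on contexts.

One may hope to improve this description by finding better numbers. For example, the number of concepts never grows under a projection, and the threshold projections of [4, Example 3] are compared by a single parameter. The least number of numerical measures that together determine an order is its *dimension*. Thus the dimension says exactly how far such an improvement can go.

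For $n$ binary attributes, the order of projections is isomorphic to the lattice of all closure systems on $n$ points. This lattice is surveyed in [5], and its principal ideals are the scale-hierarchies of Hanika and Hirth [11]. Its dimension is trivially at most $2^n-1$. It is at least $f(n)$, the largest number of attributes of a reduced context with $n$ objects. With $N=\binom n{\lfloor n/2\rfloor}$, a theorem of Kleitman [12] gives $f(n)\sim N$. Rodaro [14], using a construction from [16], obtained $f(n)=(1+2/n+o(1/n))N$. These bounds on the dimension differ by a factor of order $\sqrt n$, and we know of no better ones in the literature. The lattice is a convex geometry of VC-dimension $f(n)$. The order dimension of convex geometries was studied by Beagley [2] and by Knauer and Trotter [13]; in general it is not bounded by any function of the VC-dimension [13].

In this paper we show that the dimension is $(2+O(n^{-1/2}))N$, i.e., asymptotically twice the bound given by counting attributes. The factor 2 does not depend on the attributes being binary. If each of $n$ attributes takes values in a fixed nontrivial finite semilattice, then, as $n\to\infty$, the dimension is asymptotically twice the width of the semilattice of descriptions. This includes interval pattern structures with a fixed number of values per attribute. The upper bounds come from a construction of two chain partitions, both of almost minimum size, such that every description is the join of the least elements of its two chains.

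Section 2 recalls the definitions and gives a running example. Section 3 translates the dimension into a covering problem, proves the lower bounds and constructs the matching covers. We finish with the questions that remain open.

## 2 Pattern Structures and Projections

A pattern structure $(G,(D,\sqcap),\delta)$ assigns to every object $g\in G$ a description $\delta(g)$ in a meet-semilattice $D$. Throughout the paper $D$ is finite and has at least two elements. Its order is $\sqsubseteq$ and its least element is $\bot$. Its width is the largest size of an antichain. The least and greatest elements of a chain are called its *bottom* and *top*.

**Definition 1 ([8, 4]).** A *projection* of $D$ is a monotone, contractive and idempotent map $\psi:D\to D$. We write $\psi\le\varphi$ if $\psi(D)\subseteq\varphi(D)$, and denote the ordered set of all projections by $\operatorname{Proj}(D)$.

Every such map defines an o-projected pattern structure, whose descriptions are the fixed elements of $\psi$. The order is also the pointwise one. Indeed, $\psi\le\varphi$ gives $\psi(s)=\varphi(\psi(s))\sqsubseteq\varphi(s)$. Conversely, if $s=\psi(s)\sqsubseteq\varphi(s)$, then $\varphi(s)=s$.

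**Definition 2.** The *dimension* $\dim P$ of a finite ordered set $P$ is the least $d$ for which there are functions $\mu_1,\dots,\mu_d:P\to\mathbb R$ with
$$p\le p'\iff \mu_i(p)\le\mu_i(p')\ \text{ for all } i .$$

This is the usual order dimension, or Dushnik–Miller dimension [9].

### 2.1 Simplicity Order on Contexts

Let $\mathbb K_1$ and $\mathbb K_2$ be contexts with the same finite set of objects $G$. Following [4], $\mathbb K_1$ is *simpler* than $\mathbb K_2$ if every attribute extent of $\mathbb K_1$ is an extent of $\mathbb K_2$. We identify two contexts if each is simpler than the other. The following fact is known [4, 11].

**Proposition 1.** *The simplicity order on all contexts with a given set of $n$ objects, the lattice of closure systems on $n$ points, and $\operatorname{Proj}(2^{[n]})$ are isomorphic.*

*Proof.* Simplicity is inclusion of the systems of extents, and every closure system $\mathcal A$ is the system of extents of $(G,\mathcal A,\in)$. Taking complements turns closure systems into union-closed families containing $\emptyset$. These are exactly the fixed sets of projections [4, Theorem 3]. ∎

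### 2.2 Running Example

Let $D=2^{\{a,b,c\}}$. The projection of [4, Example 4] discards $a$, and the new attributes are $b$, $c$, $ab$, $ac$. None of these four sets is a union of the others. So their subfamilies generate 16 projections ordered as a Boolean lattice, and the dimension is at least 4. The same argument gives the bound $f(n)$ mentioned above.

On the other hand, seven measures suffice: for each nonempty set, record whether it is fixed. We will see that the dimension is 5.

## 3 Dimension of the Order of Projections

### 3.1 Generating Covers

The set $\operatorname{Proj}(D)$ is usually much larger than $D$. *Can its dimension be read off from $D$ itself?*

**Definition 3.** A *generating cover* of $D$ is a list of nonempty chains of $D$ with the following property: whenever $t\sqsubset s$, some chain of the list contains $s$ and has a bottom $b\not\sqsubseteq t$.

In other words, every description is the join of the bottoms of the chains containing it. The chains may intersect and need not be saturated. The second half of the next proof is the usual critical-pair argument of dimension theory (see [13]).

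**Theorem 1.** *The dimension of $\operatorname{Proj}(D)$ is the least number of chains in a generating cover of $D$.*

*Proof.*

1. Given a generating cover, for each of its chains $C$, with bottom $b$, put
$$\mu_C(\psi)=|\{s\in C\mid b\sqsubseteq\psi(s)\}|.$$
This function is monotone in $\psi$, and the set being counted is an upper segment of $C$. Suppose that $\psi\not\le\varphi$. Then there is $s$ with $\psi(s)=s$ and $\varphi(s)\sqsubset s$. Choose $C\ni s$ with $b\not\sqsubseteq\varphi(s)$. The segment for $\psi$ contains $s$ and the segment for $\varphi$ does not. Hence $\mu_C(\psi)>\mu_C(\varphi)$.

2. Let $\mu_1,\dots,\mu_d$ be as in Definition 2. Let $\pi_u$ be the projection with fixed set $\{\bot,u\}$. For $t\sqsubset s$, define $\rho_{s,t}(u)=u\sqcap t$ if $u\sqsubseteq s$, and $\rho_{s,t}(u)=u$ otherwise. This map is a projection, and
$$\pi_u\not\le\rho_{s,t}\iff u\sqsubseteq s\ \text{ and }\ u\not\sqsubseteq t.\tag{1}$$
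Call $t\sqsubset s$ an *$i$-witness* for $s$ if $\mu_i(\pi_s)>\mu_i(\rho_{s,t})$. Let $C_i$ be the set of elements having an $i$-witness.

   Take $s,u\in C_i$ with $\mu_i(\pi_u)\ge\mu_i(\pi_s)$, and any $i$-witness $t$ for $s$. Then $\pi_u\not\le\rho_{s,t}$, so $u\sqsubseteq s$ and $u\not\sqsubseteq t$ by (1). Thus $C_i$ is a chain. If it is nonempty, an element $u\in C_i$ maximizing $\mu_i(\pi_u)$ is its bottom, and this bottom is below no $i$-witness of any element.

   Finally, for every $t\sqsubset s$ we have $\pi_s\not\le\rho_{s,t}$, so $t$ is an $i$-witness for $s$ for some $i$. Hence the nonempty chains $C_i$ form a generating cover. ∎

In particular, adjoining a top element to $D$ changes the dimension by at most one. So it does not matter for our asymptotic results whether $D$ is completed to a lattice.

### 3.2 Lower Bounds

In a generating cover, an element other than $\bot$ either is the bottom of a chain or lies on at least two chains. This is the origin of the factor 2.

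**Proposition 2.** *For $n\ge2$ and $N=\binom n{\lfloor n/2\rfloor}$,*
$$\dim\operatorname{Proj}(2^{[n]})\ \ge\ \max_{1\le k\le n}\ \sum_{j=1}^k2^{j-k}\binom nj\ \ge\ \Bigl(2-\frac8n\Bigr)N.$$

*Proof.* Take a generating cover, and let $B_k$ count its chains whose bottom is nonempty and has size at most $k$. At most $B_k-B_{k-1}$ sets of size $k$ are bottoms. Each of the others lies on two of the chains counted by $B_{k-1}$, and a chain contains at most one set of size $k$. Hence $2\bigl(\binom nk-B_k+B_{k-1}\bigr)\le B_{k-1}$, i.e.,
$$B_k\ge\binom nk+\frac{B_{k-1}}2 .$$
The first inequality follows by induction.

Put $m=\lfloor n/2\rfloor$ and $m'=\lceil n/2\rceil$. For $1\le i\le m$,
$$\binom ni-\binom n{i-1}=\binom ni\frac{n-2i+1}{n-i+1}\le\frac{2N}n(n-2i+1).$$
Summing these inequalities and using symmetry, we get
$$\binom nj\ge N\Bigl(1-\frac2n(m-j)(m'-j)\Bigr)\qquad(0\le j\le n).$$
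The right side is nonpositive for all $j\le0$. So the sum with $k=m+1$ is at least
$$N\sum_{i\ge0}2^{-i}\Bigl(1-\frac2n(i-1)(i-1+m'-m)\Bigr)=\Bigl(2-\frac8n\Bigr)N.\qquad∎$$

**Example 1.** In the running example, $k=2$ gives the lower bound $9/2$. The five chains
$$(a,ab),\quad(b,ab),\quad(c),\quad(ac,abc),\quad(bc,abc)$$
form a generating cover, so the dimension is 5. For $n=4$ the lower bound is 8, and it is attained by
$$(1,12,123),\quad(2,12,124),\quad(3,34,234),\quad(4,34,134),$$
$$(13,134),\quad(24,234),\quad(14,124,1234),\quad(23,123,1234).$$

Now let $E$ be a meet-semilattice with $q\ge2$ elements. A *representation* of $E$ is a function $x:E\to\mathbb R$ with $x(b)-x(a)\ge1$ whenever $a\sqsubset b$. The *variance* $\sigma^2>0$ of $E$ is the minimum of $\frac1q\sum_a x(a)^2$ over all representations. We fix a minimizer $x$, which necessarily has mean zero. Alekseev's theorem ([1], see also [6, Chapter 7]) states that, as $n\to\infty$,
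$$\operatorname{width}(E^n)\sim\frac{q^n}{\sigma\sqrt{2\pi n}}.\tag{2}$$

**Proposition 3.** *For fixed $E$, we have $\dim\operatorname{Proj}(E^n)\ge(2-o(1))\,q^n/(\sigma\sqrt{2\pi n})$.*

*Proof.* Fix $\varepsilon>0$ and put $k=\lfloor\varepsilon\sigma\sqrt n\rfloor$. Let $S$ consist of all $s\in E^n$ with $0\le\sum_i x(s_i)<k$. A chain meets $S$ in at most $k$ elements. For a generating cover with $d$ chains, at most $d$ elements are bottoms, so counting incidences gives $kd\ge2(|S|-1)-d$. By the central limit theorem,
$$\frac{|S|}{q^n}\to\frac1{\sqrt{2\pi}}\int_0^\varepsilon e^{-y^2/2}\,dy .$$
It remains to let $\varepsilon\to0$. ∎

### 3.3 Red and Blue Chains

*Can two chains through every element be enough, with almost no waste?* We build two chain partitions of a power $A^n$, one coordinate at a time. The *red* partition is the classical one of de Bruijn, Tengbergen and Kruyswijk [3]. The *blue* partition follows the mirror image of their rule, except that it leaves a coordinate unused whenever a red chain may need it. Pairing the classical partition with its mirror image goes back to Shearer and Kleitman [15], who wanted chains that meet at most once. The exception is what gives our condition on the bottoms.

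Let $A$ be a finite semilattice with a fixed partition into *base chains*. Let the largest base chain have $\kappa+1$ elements, where $\kappa\ge1$. For $a\in A$, let $a^-$ and $a^+$ be the numbers of elements strictly below and strictly above $a$ in its base chain, and put $\xi(a)=a^--a^+$. For a uniformly random $a$, the variable $\xi(a)$ has mean zero and variance
$$v=\frac1{3|A|}\sum_Q\bigl(|Q|^3-|Q|\bigr),\tag{3}$$
where $Q$ runs over the base chains. We regard elements of $A^n$ as words.

The product of chains $X=(x_0,\dots,x_k)$ and $Y=(y_0,\dots,y_l)$ is partitioned into the *hooks*
$$(x_0,y_j),\dots,(x_{k-j},y_j),(x_{k-j},y_{j+1}),\dots,(x_{k-j},y_l),\qquad0\le j\le\min(k,l).$$
We say that these hooks *move first along $X$*. Hook $j$ has $k+l+1-2j$ elements, and $(x_i,y_{i'})$ lies on hook $\min(k-i,i')$.

**Definition 4.** For $n=0$, both partitions consist of one chain, containing the empty word. Suppose that they are defined on $A^n$. Let $h(s)$ be the number of elements strictly above $s$ in its red chain. Call a blue chain with top $T$ *blocked* if $h(T)<\kappa$. The partitions of $A^{n+1}$ are obtained as follows, for each base chain $Q$.

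1. If $C$ is red, split $C\times Q$ into red hooks moving first along $C$.
2. If $C$ is blue and not blocked, split $C\times Q$ into blue hooks moving first along $Q$.
3. If $C$ is blue and blocked, split $C\times Q$ into the blue chains $C\times\{a\}$, $a\in Q$.

The word $sa$ lies on red hook number $\min(h(s),a^-)$. Hence
$$h(sa)=\max(h(s)-a^-,0)+a^+.\tag{4}$$

**Proposition 4.** *For every $s\in A^n$ and every coordinate, the bottom of the red chain of $s$ or the bottom of its blue chain agrees with $s$ in this coordinate. Hence the two partitions together form a generating cover.*

*Proof.* Every chain of the construction stays inside one product of base chains. By (4), $h$ is order-reversing on each such product.

We use induction and consider a word $sa$. The first $n$ coordinates of its red bottom form the red bottom of $s$. The first $n$ coordinates of its blue bottom form a word lying between the blue bottom of $s$ and $s$ itself. So all agreements in the old coordinates are kept.

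Consider the new coordinate. If the blue chain of $s$ is blocked, the new blue bottom ends with $a$. Otherwise the top $T$ of this chain satisfies $h(s)\ge h(T)\ge\kappa\ge a^-$. Then $sa$ lies on red hook number $a^-$, whose bottom ends with $a$.

Finally, if $t\sqsubset s$, choose a coordinate where they differ. A bottom that agrees with $s$ there is not below $t$. ∎

Let us count the chains. Denote the numbers of red and blue chains in $A^n$ by $p_n|A|^n$ and $p'_n|A|^n$. By induction, along a red chain with $\ell$ elements the sum $\sum_i\xi(s_i)$ runs from $-(\ell-1)$ to $\ell-1$ in steps of 2. So it takes a value in $\{0,1\}$ exactly once. The distribution of $\xi$ has span 1 or 2. In both cases the local central limit theorem gives, for a uniformly random word $s$,
$$p_n=\Pr\Bigl(\sum_{i=1}^n\xi(s_i)\in\{0,1\}\Bigr)\sim\sqrt{\frac2{\pi vn}}.\tag{5}$$

We count blue chains by their tops. Call a word $a_1\dots a_k$ *admissible* if
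$$a_i^+\le\xi(a_1)+\dots+\xi(a_{i-1})\quad\text{for all } i.$$
Call position $i$ of a word $s$ *blocked* if $h(s_1\dots s_{i-1})<\kappa$, and *free* otherwise.

**Proposition 5.** *A word is the top of a blue chain if and only if its letters in free positions form an admissible word. There are exactly $p_n|A|^n$ admissible words of length $n$.*

*Proof.* Let $C$ be a blue chain with top $T$. Rule 2 produces one chain with top $Ta$ for each $a$ with $a^+\le|C|-1$, and this chain has $|C|+\xi(a)$ elements. Rule 3 produces one chain with top $Ta$ for every $a$, and it has $|C|$ elements. By induction, $|C|-1$ is the sum of $\xi$ over the free positions of $T$, and the first claim follows.

If rule 2 were applied at every step, the tops would be exactly the admissible words. Rules 1 and 2 produce chains of the same sizes, which gives the second claim. ∎

It is convenient to draw a random word from two independent infinite streams of independent uniform letters. The next letter is taken from the first stream if its position is free, and from the second stream if it is blocked. This choice depends only on earlier letters, so the resulting word is uniform. Let $\tau$ be the length of the shortest non-admissible prefix of the first stream. Let $Z_n$ be the number of blocked positions among the first $n$. Proposition 5 says that
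$$p_n=\Pr(\tau>n),\qquad p'_n=\Pr(\tau>n-Z_n).\tag{6}$$

**Theorem 2.** *For fixed $A$ and fixed base chains with $\kappa\ge1$, each of the two partitions of $A^n$ has $(1+o(1))|A|^n\sqrt{2/(\pi vn)}$ chains.*

*Proof.* By (5), we only need to show that $p'_n\sim p_n$. Let $h_i$ be the value of $h$ on the first $i$ letters. A red chain has at most $\kappa$ elements with $h<\kappa$, so $\Pr(h_i<\kappa)\le\kappa p_i$.

By (4), the sequence $(h_i)$ is a Markov chain whose update is monotone in the current state, and it starts from its least state $0$. Therefore, for $i\le j$,
$$\Pr(h_i<\kappa,\ h_j<\kappa)\le\kappa^2p_i\,p_{j-i}.$$
Together with (5), this gives $\mathbb E Z_n^2\le2\kappa^2\bigl(\sum_{i<n}p_i\bigr)^2=O(n)$. Put $z=\lceil n^{4/5}\rceil$. By (6) and Markov's inequality,
$$p_n\le p'_n\le p_{n-z}+\Pr(Z_n>z)=(1+o(1))p_n+O(n^{-3/5})=(1+o(1))p_n.\qquad∎$$

### 3.4 Binary Attributes

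For binary attributes the blocked positions have an explicit description, which gives a better error term.

**Theorem 3.** *There is an absolute constant $c$ such that, for all $n\ge2$,*
$$\Bigl(2-\frac8n\Bigr)\binom n{\lfloor n/2\rfloor}\le\dim\operatorname{Proj}(2^{[n]})\le\Bigl(2+\frac c{\sqrt n}\Bigr)\binom n{\lfloor n/2\rfloor}.$$
*The same bounds hold for the simplicity order on contexts with $n$ objects and for the lattice of closure systems on $n$ points.*

*Proof.* By Propositions 1 and 2, only the upper bound remains. Take $A=\{0,1\}$ as a single base chain. Then $\kappa=1$, $\xi(1)=1$, $\xi(0)=-1$ and $2^np_n=N$. Since $p_n$ has order $n^{-1/2}$, by Theorem 1 and Proposition 4 it suffices to prove that $p'_n-p_n=O(1/n)$.

The first stream defines a simple random walk, and $\tau$ is the time when it first hits $-1$. Let $M$ be its maximum before that time. At any moment of drawing the word, let $w$ be the position of the walk and $e$ the number of zeros taken from the second stream. By (4) and induction, $h=e-w$. So the next position is blocked exactly when $w=e$.

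It follows that the blocked letters come in runs $1\dots10$, and run number $i\ge0$ begins when the walk first reaches $i$. Let $L_i$ be the length of run $i$ in the second stream, and put $\Gamma=L_0+\dots+L_M$. The letter that takes the walk to $-1$ has position $\tau+\Gamma$ in the word. Thus $p'_n=\Pr(\tau+\Gamma>n)$, and
$$p'_n-p_n=\sum_{j=0}^{n-1}\Pr(\tau=n-j,\ \Gamma>j).\tag{7}$$

We use two standard facts about a simple random walk $(S_u)$ [7, Chapters III and XIV]. First, $\Pr(M\ge a)=1/(a+1)$ for integers $a\ge0$. Second, for $a\ge1$ the probability of first hitting $-a$ at time $u$ is
$$\frac au\Pr(S_u=a)=O\bigl(au^{-3/2}e^{-a^2/(4u)}\bigr).$$
This is $O(u^{-3/2})$ for $a=1$, and it is $O(a^{-2})$ uniformly in $u$. Restarting the walk at its first visit to $a$, we obtain
$$\Pr(\tau=u,\ M\ge a)=O\bigl((a+1)^{-3}\bigr)\quad\text{uniformly in } u.\tag{8}$$

Each term of (7) with $j\le\sqrt n$ is $O(n^{-3/2})$, so these terms contribute $O(1/n)$. For $j>\sqrt n$, put $a=\lfloor j/4\rfloor$. If $M<a$ and $\Gamma>j$, then the first $j$ letters of the second stream contain fewer than $j/4$ zeros. By Hoeffding's inequality this has probability at most $e^{-j/8}$. By (8), the term is therefore $O(j^{-3})$. These terms also contribute $O(1/n)$. ∎

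### 3.5 Many-Valued Attributes

For a general semilattice $E$, Theorem 2 with $A=E$ need not match Proposition 3, because $v$ may be smaller than $4\sigma^2$. *Can we choose better base chains?* We can, after grouping the attributes into blocks. The proof combines two classical ideas: the lines of types used for Alekseev's theorem (see [6, Chapter 7]), and the extension of chains from the middle outwards, as in Griggs [10].

**Proposition 6.** *Let $E$ and $\eta>0$ be fixed. For all sufficiently large $m$, there is a partition of $E^m$ into chains for which the quantity (3) satisfies $v\ge(1-\eta)\,4\sigma^2m$.*

*Proof.*

**1. Moves.** Let $e_a$, $a\in E$, be the unit vectors of $\mathbb R^E$. Call a pair $a\sqsubset b$ *tight* if $x(b)-x(a)=1$. By the Karush–Kuhn–Tucker conditions, $x$ is a nonnegative combination of the vectors $e_b-e_a$ of tight pairs. In particular, $x$ is the point nearest to the origin in the rational affine subspace defined by the tight constraints. So $x$ is rational, and the coefficients can be chosen rational.

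Clearing denominators, we get tight pairs $(a_1,b_1),\dots,(a_L,b_L)$, possibly repeated, such that
$$\frac1L\sum_{i=1}^L(e_{b_i}-e_{a_i})=\frac{x}{q\sigma^2}.\tag{9}$$
The factor on the right is found by taking the inner product with $x$, since $\|x\|^2=q\sigma^2$. Extend the sequence of pairs periodically to all integer indices.

**2. Lines.** A *type* is a vector $t\in\mathbb Z^E$ with sum $m$. Let $W(t)$ be the set of words of $E^m$ with letter counts $t$. The *deviation* of $t$ is $\bar t=t-(m/q)\mathbf 1$, and its *level* is $\lfloor\langle x,t\rangle\rfloor$. Note that $\langle x,t\rangle=\langle x,\bar t\rangle$.

A type $t_0$ of level 0 determines a *line* $(t_j)_{j\in\mathbb Z}$ by $t_j-t_{j-1}=e_{b_j}-e_{a_j}$. Here $t_j$ has level $j$, and $t_j-t_0$ does not depend on $t_0$. Hence the lines partition the types. By (9),
$$t_j=t_0+\frac{jx}{q\sigma^2}+O(1).\tag{10}$$

Fix a large integer $Y$ and put $\omega=\sigma\sqrt m$. Call a line *central* if $\|\bar t_0\|\le Y\sqrt m$. For deviations of size $O(\sqrt m)$, Stirling's formula shows that $|W(t)|$ is proportional to $\exp(-q\|\bar t\|^2/(2m)+o(1))$. For central lines and $|j|\le Y\omega$, formula (10) and $\langle x,\bar t_0\rangle\in[0,1)$ give $\|\bar t_j\|^2=\|\bar t_0\|^2+j^2/(q\sigma^2)+O(\sqrt m)$. So, uniformly in this range,
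$$|W(t_j)|=(1+o(1))\,e^{-j^2/(2\omega^2)}\,|W(t_0)|.\tag{11}$$

The type of a random word satisfies $\mathbb E\|\bar t\|^2\le m$. Hence a fraction at least $1-4q/Y^2$ of all words have $\|\bar t\|\le Y\sqrt m/(2\sqrt q)$. The level of such a type has absolute value at most $Y\omega/2+1$. Its line is central for large $m$, because by (10) the vector $\bar t_0$ is within $O(1)$ of the component of $\bar t$ orthogonal to $x$. Summing (11) over $j$, we conclude that
$$\sum_{\text{central lines}}|W(t_0)|\ge\Bigl(1-\frac{4q}{Y^2}-o(1)\Bigr)\frac{q^m}{\omega\sqrt{2\pi}}.\tag{12}$$

**3. Chains.** Fix a central line and write $W_j=W(t_j)$ for $|j|\le Y\omega$. Join a word of $W_{j-1}$ to the words of $W_j$ obtained by changing one letter $a_j$ to $b_j$. For large $m$, this bipartite graph is regular on each side and has positive degrees. So spreading mass evenly along its edges, in either direction, takes the uniform distribution to the uniform distribution. A *chain of radius $r$* is a path with one word from each of $W_{-r},\dots,W_r$.

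Suppose that we have $k$ disjoint chains of radius $r$. For an integer $r'$ with $r<r'\le Y\omega$, put
$$\theta=\min_{r\le j\le r'}\min\Bigl(\frac{|W_j|}{|W_r|},\frac{|W_{-j}|}{|W_{-r}|}\Bigr)\le1.$$
We claim that at least $\theta k$ of these chains extend to disjoint chains of radius $r'$. Form a network from the layers $W_j$ with $r<|j|\le r'$ and the $k$ chains, each contracted to one vertex. Direct the edges upwards and give every vertex capacity 1. Send flow $\theta$ through each contracted vertex, spreading it evenly through the outer layers on both sides.

The tops of the chains are distinct words of $W_r$. So for $j>r$ a word of $W_j$ carries at most $\theta|W_r|/|W_j|\le1$, and the same argument applies to the lower layers. Thus we have a feasible flow of value $\theta k$ from $W_{-r'}$ to $W_{r'}$. An integral maximum flow gives the required extensions.

Fix a small $\varepsilon>0$ with $1/\varepsilon$ an integer. Start with the singletons of $W_0$ and apply the claim successively with the radii $r_i=\lfloor i\varepsilon\omega\rfloor$, $i\le Y/\varepsilon$. Chains that are not extended are kept as they are. By (11), the factor $\theta$ of step $i$ tends to $e^{-(i^2-(i-1)^2)\varepsilon^2/2}$. The number of steps is fixed, so at least $(e^{-i^2\varepsilon^2/2}-o(1))|W_0|$ chains reach radius $r_i$. A chain of this radius has $2r_i+1\sim2i\varepsilon\omega$ elements. Hence the chains $Q$ obtained in this line satisfy
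$$\sum_Q|Q|^3\ge(8I-o(1))\,\omega^3|W_0|,\qquad I=\sum_{i=1}^{Y/\varepsilon}\bigl(i^3-(i-1)^3\bigr)\varepsilon^3e^{-i^2\varepsilon^2/2}.$$

**4. Summation.** Do this in every central line, and make all remaining words singletons. By (3) and (12),
$$v\ge\Bigl(\frac{8I}{3\sqrt{2\pi}}\Bigl(1-\frac{4q}{Y^2}\Bigr)-o(1)\Bigr)\sigma^2m.$$
As $\varepsilon\to0$ and then $Y\to\infty$, the sum $I$ tends to $\int_0^\infty3y^2e^{-y^2/2}dy=\frac32\sqrt{2\pi}$. So the coefficient can be made arbitrarily close to 4. ∎

**Theorem 4.** *Let $E$ be a fixed finite meet-semilattice with $q\ge2$ elements and variance $\sigma^2$. Then, as $n\to\infty$,*
$$\dim\operatorname{Proj}(E^n)\ \sim\ \frac{2q^n}{\sigma\sqrt{2\pi n}}\ \sim\ 2\operatorname{width}(E^n).$$

*Proof.* The lower bound is Proposition 3, and the second equivalence is (2). For the upper bound, fix $0<\eta<1$ and take $A=E^m$ with the base chains of Proposition 6. Write $n=mk+r$ with $0\le r<m$, so that $E^n=A^k\times E^r$. For each fixed suffix in $E^r$, take a copy of the red and blue chains of $A^k$. These chains are constant in the last $r$ coordinates, so by Proposition 4 they form a generating cover of $E^n$. By Theorem 2 their number is
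$$(2+o(1))\,q^n\sqrt{\frac2{\pi vk}}\ \le\ \frac{2+o(1)}{\sqrt{1-\eta}}\cdot\frac{q^n}{\sigma\sqrt{2\pi n}}.$$
Apply Theorem 1 and let $\eta\to0$. ∎

**Example 2.** Consider interval descriptions for $n$ numerical attributes with values in $\{1,\dots,k\}$, where $k\ge2$ is fixed. Here $E$ consists of the $\binom{k+1}2$ intervals, and $\sqcap$ is the convex hull.

To find $\sigma^2$, shrink the full interval at random. After $i$ deletions on the left and $j$ on the right, delete on the left with probability $(i+1)/(i+j+2)$. By induction, this chain is uniform among the intervals of each length. So averaging a representation over intervals of equal length gives a representation again, and it does not increase the variance. The averages differ by at least 1 between consecutive lengths. Hence $\sigma^2$ is the variance of the length, which is $(k-1)(k+2)/18$. Theorem 4 gives
$$\dim\operatorname{Proj}(E^n)\sim\frac{6}{\sqrt{\pi n(k-1)(k+2)}}\binom{k+1}2^{n}.$$

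## 4 Conclusion

We have determined asymptotically how many numerical measures it takes to replace the two orders of [4]. For the simplicity order on contexts with $n$ objects, this number is $(2+O(n^{-1/2}))\binom n{\lfloor n/2\rfloor}$. For the projections of a power of a fixed nontrivial finite semilattice, it is asymptotically twice the width. In the binary case the measures are explicit: they are the functions $\mu_C$ of Theorem 1 for the chains of Definition 4.

We have not determined the second-order term. The first bound of Proposition 2, rounded up, is exact for $n=3$ and $n=4$, and we do not know whether it is exact for all $n$. Another direction for future work is semilattices that are not powers, such as those of sequences or graphs. Theorem 1 applies to all finite ones. It would be interesting to know whether the dimension is always within a constant factor of the largest number of attributes that a projection can require.
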